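# Linear Equations for Maximum Entropy Multipliers on [0,1]: Quasi-Optimality for Regular Densities and Failure at Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-loop version of the maximum entropy (MaxEnt) method with fractional moments computes the Lagrange multipliers from a linear system, on the numerically supported assumption that nothing is lost. We examine this assumption for densities $f$ on $[0,1]$ that are bounded and bounded away from zero, measuring errors by the variance of the log-likelihood ratio. If $\ln f$ is absolutely continuous and $\int x(f'/f)^2dx<\infty$, the linear solution is within a constant factor of the best possible one. The constant depends neither on the number nor on the values of the exponents, and the factor tends to one under the Müntz condition. Under that condition the error tends to zero whenever $f\in H^s$ with $s>1/2$, and the threshold $1/2$ cannot be lowered. For densities of bounded variation and equispaced exponents with step at most $2$, each jump $J$ of $\ln f$ is reproduced in the limit as $2\sinh(J/2)$. For a decreasing two-valued density, no choice of exponents makes the method converge.

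**Keywords:** maximum entropy; fractional moments; Tchebycheff systems; score matching; orthogonal polynomials

**MSC:** 62E17; 41A30; 42C10; 94A17

## 1. Introduction

When a density $f$ on $[0,1]$ is to be recovered from finitely many moments $m_\alpha=\boldsymbol E(X^\alpha)$, the MaxEnt principle selects the compatible density with the largest entropy $h$. For exponents $\Lambda=\{0<\alpha_1<\dots<\alpha_n\}$ this density is

$$f_\Lambda(x)=\exp\Big\{-\lambda_0-\sum_{j=1}^n\lambda_jx^{\alpha_j}\Big\}.\tag{1}$$

It minimizes the Kullback–Leibler divergence $D(f,\cdot)$ among densities of the form (1), and $D(f,f_\Lambda)=h_{f_\Lambda}-h_f$. Optimizing the exponents as well leads to two nested minimizations.

Novi Inverardi and Tagliani [1, Section 5.2], following [2], replace the inner minimization by the linear system

$$\sum_{k=1}^n\alpha_k\lambda_k\big(m_{\alpha_k+\alpha_{j-1}}-m_{\alpha_k+\alpha_j}\big)=(1+\alpha_{j-1})m_{\alpha_{j-1}}-(1+\alpha_j)m_{\alpha_j},\tag{2}$$

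where $j=1,\dots,n$ and $\alpha_0=0$. Normalization then fixes $\lambda_0$ and gives a density $f_\Lambda^{app}$. The remaining single loop minimizes $\lambda_0+\sum\lambda_jm_{\alpha_j}=h_f+D(f,f^{app}_\Lambda)$ over $\Lambda$.

System (2) is exact when $f$ itself has the form (1). For other densities, [1] assumes on numerical evidence that its solution can be identified with the MaxEnt multipliers, and leaves the error analysis open. This paper gives such an analysis. We compare

$$\mathcal E(\Lambda)=\operatorname{Var}_f\Big(\ln\frac f{f^{app}_\Lambda}\Big)\qquad\text{with}\qquad \mathcal E^*(\Lambda)=\min_{\lambda}\operatorname{Var}_f\Big(\ln f+\sum_j\lambda_jx^{\alpha_j}\Big).$$

No multipliers, including the exact MaxEnt ones, can do better than $\mathcal E^*(\Lambda)$.

Section 2 discusses earlier work, and Section 3 prepares two facts about Tchebycheff systems (T-systems). Section 4 contains the main result: for sufficiently regular positive densities, $\mathcal E(\Lambda)\le C(f)\,\mathcal E^*(\Lambda)$ for **every** $\Lambda$. It also treats the residual entropy, under an additional condition, and convergence above Sobolev regularity $1/2$. Section 5 shows how the method fails for less regular densities.

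## 2. The Role of the Linear System in the MaxEnt Setup

Linear moment equations obtained by integration by parts go back to Pearson. They were developed for polynomial exponential families in [3]. For equispaced exponents, (2) is a weighted form of Hyvärinen's score matching [4,5], which has recently been used for moment closure in filtering [6].

The statistical efficiency of score matching in a correctly specified family is studied in [7,8], and its convergence for smooth densities in kernel families in [9]. Its known blindness to the weights of separated components [10] comes from regions where the density is nearly zero. The failures found below occur for densities bounded away from zero. For exact MaxEnt, the basic comparison with least squares approximation of $\ln f$ is due to Barron and Sheu [11].

These results do not bound the error of (2) for arbitrary exponents, where the trial and test spaces differ. To see this structure, put $x=e^{-t}$ and

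$$F(t)=f(e^{-t}),\qquad w=Fe^{-t},\qquad g=\ln F,\qquad \mathcal L\varphi=\varphi-\varphi'.$$

Unless stated otherwise, integrals are over $t\in(0,\infty)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(w)$. Let

$$V^\circ=\operatorname{span}\{e^{-\alpha t}:\alpha\in\Lambda\},\qquad V=\mathbb R+V^\circ,\qquad V_0=\{\varphi\in V:\varphi(0)=0\},$$

and let $\Pi$ be the orthogonal projection onto $V$. With $P=-\sum_{j\ge1}\lambda_je^{-\alpha_jt}$, system (2) reads

$$\int P'\varphi\,w=\int(\mathcal L\varphi)\,w\qquad(\varphi\in V_0).\tag{3}$$

Constants may be added freely to $P$.

A sequence of finite sets $\Lambda_k$, not necessarily nested, is called *complete* if it satisfies the Müntz condition

$$\sum_{\alpha\in\Lambda_k}\frac1{1+\alpha}\to\infty .$$

This is automatic when $n\to\infty$ and the exponents lie in a fixed interval $(0,\alpha_{max}]$, as in [1]. The distance in $L^2(0,1)$ from $x^m$ to $V^\circ$ equals $(2m+1)^{-1/2}\prod_\alpha|m-\alpha|/(m+\alpha+1)$ [12, Section 4.2]. Hence, along a complete sequence, the distance from any $L^2$ function to $V^\circ$ tends to zero.

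## 3. Two Facts about T-Systems

A nonzero real exponential sum with $k$ terms has at most $k-1$ real zeros, counted with multiplicity. Consequently, for any basis $(z_i)$ of $V$ or $V^\circ$, the determinant $\det[z_i(t_j)]$ has a constant nonzero sign at increasing arguments [13]. We also use Andréief's identity

$$\det\Big[\int a_ib_j\,w\Big]=\int_{t_1<\dots<t_d}\det[a_i(t_k)]\,\det[b_j(t_k)]\prod_k w(t_k)\,dt .$$

Write $\chi_c=\mathbb 1_{(c,\infty)}$.

**Lemma 1.** *For every $\Lambda$, every positive integrable weight $w$ and every $c>0$, one has $0\le(\Pi\chi_c)(c)\le1$.*

**Proof.** Let $v=\Pi\chi_c$. If $v$ is constant, it is the mean of $\chi_c$ and we are done. Otherwise, $\chi_c-v$ changes sign at least $n+1$ times. Indeed, if it changed sign exactly $k\le n$ times, a combination of $1,e^{-\alpha_1t},\dots,e^{-\alpha_kt}$ would have the same sign pattern, contradicting orthogonality.

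Suppose $v(c)\notin[0,1]$. Then there is no sign change at $c$, so $v=\chi_c$ at $n+1$ points different from $c$. Between consecutive points on the same side of $c$, Rolle's theorem gives a zero of $v'$. Between consecutive points on opposite sides, $v$ has endpoint values $0$ and $1$ and leaves $[0,1]$, so it has an interior extremum. Thus $v'\in V^\circ\setminus\{0\}$ has $n$ zeros, which is impossible. □

Take the basis $u_0=1$, $u_j=1-e^{-\alpha_jt}$ of $V$, and set

$$\mathbb A=\Big[\int u_i'u_j\,w\Big]_{i,j=1}^n,\qquad \mathbb B=\Big[\int u_i\,(\mathcal Lu_j)\,w\Big]_{i,j=0}^n .$$

The next lemma uses integration over interlacing points, a device familiar from total positivity and random matrix theory.

**Lemma 2.** *On the set $0=s_0<t_0<s_1<t_1<\dots<s_n<t_n$ let*

$$d\nu=\det[u_i'(s_k)]_{1}^n\,\det[\mathcal Lu_j(t_k)]_0^n\,e^{-t_0-\dots-t_n}\,ds\,dt .$$

*The density of $\nu$ has a constant nonzero sign, and for every density $f$,*

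$$\det\mathbb A=\int\prod_{k=1}^nF(s_k)\,d\nu,\qquad \det\mathbb B=\int\prod_{k=0}^nF(t_k)\,d\nu .\tag{4}$$

**Proof.** The sign is constant because $(u_i')_1^n$ and $(\mathcal Lu_j)_0^n$ are bases of $V^\circ$ and $V$. Subtracting consecutive columns gives

$$\det[u_i(t_k)]_0^n=\int_{t_{k-1}<s_k<t_k}\det[u_i'(s_k)]_1^n\,ds .$$

Also, $u_j(s)e^{-s}=\int_s^\infty(\mathcal Lu_j)e^{-t}dt$ and $u_j(s_0)=\delta_{j0}$. With $s_{n+1}=\infty$, the same operation gives

$$\det[u_j(s_k)e^{-s_k}]_1^n=\det[u_j(s_k)e^{-s_k}]_0^n=\int_{s_k<t_k<s_{k+1}}\det[\mathcal Lu_j(t_k)e^{-t_k}]_0^n\,dt .$$

Insert the first identity in Andréief's formula for $\mathbb B$, and the second in the formula for $\mathbb A$. □

## 4. Linear Solution of the Fractional Moment Problem

### 4.1. Existence of the Linear Solution

**Proposition 1.** *System (2) has a unique solution for every density on $[0,1]$ and every $\Lambda$.*

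**Proof.** In the basis $u_1,\dots,u_n$, the matrix of (3) is the transpose of $\mathbb A$. By (4), $\det\mathbb A\neq0$. □

### 4.2. Quasi-Optimality of the Linear Solution

Because the points in (4) interlace, the ratio of the two determinants is controlled by the total variation of $\ln f$, however many points there are. This makes the following estimate independent of $\Lambda$.

**Theorem 1 (Main result).** *Let $\ln f$ be absolutely continuous on $[0,1]$, and suppose that*

$$\beta=\int_0^1\Big|\frac{f'}f\Big|\,dx,\qquad \kappa^2=e^\beta\int_0^1x\Big(\frac{f'}f\Big)^2dx<\infty .$$

*For every finite set $\Lambda$ of positive exponents,*

$$\mathcal E^*(\Lambda)\le\mathcal E(\Lambda)\le\big(1+\kappa_\Lambda^2\,e^{1+4\beta+3\kappa^2}\big)\,\mathcal E^*(\Lambda),\tag{5}$$

*where $0\le\kappa_\Lambda\le\kappa$, and $\kappa_{\Lambda_k}\to0$ along every complete sequence.*

**Proof.** The left inequality holds by definition. Put $q=g'$, so that $\int|q|=\beta$ and $e^\beta\int q^2=\kappa^2$.

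*1. The operators.* Define

$$Ry(t)=e^t\int_t^\infty y(r)e^{-r}dr,\qquad R_wy(t)=\frac1{w(t)}\int_t^\infty y(r)w(r)\,dr .$$

On $V$ we have $R=\mathcal L^{-1}$. The squared Hilbert–Schmidt norms of $qR$ and $qR_w$ on $L^2(w)$ are

$$\iint_{r>t}q(t)^2e^{t-r}\big(F(t)/F(r)\big)^{\pm1}\,dr\,dt\le\kappa^2.$$

Let $\kappa_\Lambda$ be the operator norm of $(I-\Pi)qR$. It is at most $\kappa$. Since $qR$ is compact, it tends to zero along complete sequences.

For $\varphi\in V$ put $M\varphi=-(\varphi w)'/w=\mathcal L\varphi-q\varphi$. For absolutely continuous $u$ with $u'\in L^1$,

$$\langle u,M\varphi\rangle=\int u'\varphi\,w+u(0)\varphi(0)F(0).\tag{6}$$

On $V$ define $K=\Pi qR$ and $N=I-K$, so that $N\mathcal L\varphi=\Pi M\varphi$.

*2. The determinant of $N$.* By (6), the first row of $[\langle u_i,Mu_j\rangle]_0^n$ is $(F(0),0,\dots,0)$, and the complementary block is $\mathbb A$. Hence $\det N=F(0)\det\mathbb A/\det\mathbb B$. The intervals $(s_k,t_k)$ in Lemma 2 are disjoint, so

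$$\prod_{k=0}^nF(s_k)\ge e^{-\beta}\prod_{k=0}^nF(t_k).$$

It follows from (4) that $\det N\ge e^{-\beta}$.

*3. The trace of $K$.* Since $R_wM\varphi=\varphi$, we have $R=R_w-R_wqR$ on $V$. For an orthonormal basis $(v_i)$ of $V$, this gives

$$\operatorname{tr}K=\int q(t)\,(\Pi\chi_t)(t)\,dt-\sum_i\langle qR_w\,qRv_i,v_i\rangle\ge-\beta-\kappa^2 .$$

We used Lemma 1 for the integral and the Hilbert–Schmidt bounds for the sum.

*4. The inverse of $N$.* We use a Carleman-type estimate. Let $\sigma_0\le\dots\le\sigma_n$ be the singular values of $N$. From $\sigma^2\le e^{\sigma^2-1}$,

$$\prod_{i\ge1}\sigma_i^2\le\exp\big(1+\operatorname{tr}(N^*N-I)\big)=\exp\big(1-2\operatorname{tr}K+\operatorname{tr}K^*K\big)\le e^{1+2\beta+3\kappa^2}.$$

Dividing by $(\det N)^2$ yields

$$\|N^{-1}\|^2\le e^{1+4\beta+3\kappa^2}.\tag{7}$$

*5. The error.* Integration by parts shows that $g$ satisfies (3). By (6), $u=P-g$ therefore satisfies $\langle u,M\varphi\rangle=0$ for $\varphi\in V_0$. Since $\langle1,M1\rangle=F(0)\ne0$, we can choose the additive constant in $P$ so that this holds for all $\varphi\in V$.

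Write $u=d-e$, where $d=P-\Pi g\in V$ and $e=g-\Pi g\perp V$. Taking $\varphi=Ry$ gives

$$\langle d,Ny\rangle=-\langle e,(I-\Pi)qRy\rangle\qquad(y\in V).$$

With $y=N^{-1}d$ we obtain $\|d\|\le\kappa_\Lambda\|N^{-1}\|\,\|e\|$. Finally, $\|e\|^2=\mathcal E^*(\Lambda)$ and $\mathcal E(\Lambda)\le\|e\|^2+\|d\|^2$, so (7) proves (5). □

Since (5) holds for all $\Lambda$, the infima of $\mathcal E$ and $\mathcal E^*$ over any admissible family of exponent sets differ by at most a constant factor. This includes the small values of $n$ used in practice.

### 4.3. Comparison in Entropy

Passing from variance to entropy requires some control in the uniform norm. We use a condition of the type introduced in [11]. Let $\Gamma_k=\sup\|v\|_\infty/\|v\|$ over the nonzero $v$ in the space $V$ associated with $\Lambda_k$.

**Corollary 1.** *Let $f$ be as in Theorem 1 and let $(\Lambda_k)$ be complete. Suppose there are $T_k$ in the corresponding spaces $V$ with*

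$$\|g-T_k\|_\infty+\Gamma_k\|g-T_k\|\to0.\tag{8}$$

*Then $f^{app}_{\Lambda_k}\to f$ uniformly, and*

$$D(f,f^{app}_{\Lambda_k})=(1+o(1))\,(h_{f_{\Lambda_k}}-h_f).$$

*For integer moments, these conclusions hold for every $f\in H^1(0,1)$ with $\min f>0$.*

**Proof.** The functional

$$\Psi(p)=\int\big(e^{p-g}-1-(p-g)\big)\,w\tag{9}$$

is convex on $V$. Its minimum over additive constants is the divergence from $f$ to the density proportional to $e^p$. Hence $\min_V\Psi=D(f,f_\Lambda)$.

Let $\varepsilon^2=\mathcal E^*(\Lambda_k)$. If $\varepsilon=0$, both methods are exact. Otherwise, consider the ball $\{p\in V:\|p-g\|\le2\varepsilon\}$. On it,

$$\|p-g\|_\infty\le\|g-T_k\|_\infty+3\Gamma_k\|g-T_k\|\to0,$$

so $\Psi(p)=(\frac12+o(1))\|p-g\|^2$ uniformly. Thus $\Psi$ is larger on the boundary of the ball than at $\Pi g$. By convexity its global minimum lies inside, and equals $(\frac12+o(1))\varepsilon^2$. By Theorem 1, after adding a constant, $P$ lies in the ball and $\|P-g\|=(1+o(1))\varepsilon$. Both assertions follow.

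For $\Lambda_n=\{1,\dots,n\}$, work in the variable $x$. Nikolskii's inequality gives $\Gamma_n=O(n)$. Let $T_n(0)=g(0)$, and let $T_n'$ be the Legendre partial sum of $g'$ of degree $n-1$. Then $e=g-T_n$ vanishes at both endpoints, and $\|e\|_\infty\le\|e'\|_2\to0$. If $E'=e$ and $p$ is the best approximation to $E$ of degree $n-1$, Jackson's inequality gives

$$\|e\|_2^2=-\int_0^1e'(E-p)\,dx\le Cn^{-1}\|e'\|_2\|e\|_2 .$$

This proves (8). □

### 4.4. Convergence for Less Regular Densities

System (2) involves only moments, so it makes sense when $f$ has no derivative.

**Theorem 2.** *Let $f\in H^s(0,1)$ for some $s>1/2$, with $\min f>0$. Then $\mathcal E(\Lambda_k)\to0$ along every complete sequence.*

The proof uses the compactness argument for Galerkin methods associated with Schatz [14]. The required test functions exist because one-sided fractional derivatives preserve every space of exponential sums.

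**Proof.** We may assume $s<1$. Put $\sigma=1-s\in(0,\frac12)$. Write $H^r_+=H^r(0,\infty)$, with norm $\|\cdot\|_r$, and let $(\cdot,\cdot)$ be the unweighted pairing. We use two standard facts. Extension by zero is bounded on $H^\sigma_+$, whose dual is $H_+^{-\sigma}$. Multiplication is bounded from $H^s\times H^r$ to $H^r$ for $|r|\le s$.

*1. Setting.* Changing variables, the squared $H^s$ seminorm of $F$ on $(j,j+2)$ is $O(e^{-(2s-1)j})$. Hölder continuity of $f$ gives $F(t)-f(0)=O(e^{-(s-1/2)t})$. After even extension, therefore, $F$, $F^{\pm1/2}$ and $g$ belong to $\mathbb R+H^s(\mathbb R)$.

Let $A=\frac12-\frac d{dt}$, and let $A^\theta$ be the Fourier multiplier $(\frac12-i\xi)^\theta$. It and its inverse preserve support in $(-\infty,0]$, so it induces isomorphisms $H^r_+\to H_+^{r-\theta}$ (see [15]). On the half-line, $A^\theta e^{-at}=(\frac12+a)^\theta e^{-at}$ for $a>0$.

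Thus $A^\theta$ maps $E_k=e^{-t/2}V$ onto itself, where $V$ corresponds to $\Lambda_k$. Since the $E_k$ become dense in $L^2$, they become dense in every $H^r_+$. Consequently the spaces $E_{k,0}=e^{-t/2}V_0$ become dense in $\{\Phi\in H^s_+:\Phi(0)=0\}$.

Consider the bounded form on $H^\sigma_+\times H^s_+$ given by

$$b(U,\Phi)=(U,A(F\Phi))=(U,FA\Phi)-(U,F'\Phi).$$

The map $\Phi\mapsto F'\Phi$ is compact from $H^s_+$ to $H_+^{-\sigma}$, as one sees by approximating $F'$ in $H^{-\sigma}$ by test functions.

Let $\Phi=e^{-t/2}\varphi\in E_{k,0}$. Integration by parts and (3) give $b(e^{-t/2}P,\Phi)=\int(\mathcal L\varphi)w$. The same identity holds with $g$ in place of $P$. For smooth $F$ this is again integration by parts. In general, mollify $F$: then $A(F\Phi)$ converges in $H_+^{-\sigma}$ and $e^{-t/2}\ln F$ converges weakly in $H^\sigma_+$. Hence

$$b\big(e^{-t/2}(P-g),\Phi\big)=0\qquad(\Phi\in E_{k,0}).\tag{10}$$

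*2. Stability.* We claim that there is $c_0>0$ such that, for large $k$,

$$\sup_{\Phi\in E_{k,0},\ \|\Phi\|_s=1}b(U,\Phi)\ge c_0\|U\|_\sigma\quad\text{if }U\in E_k\text{ and }(U,e^{-t/2})=0.\tag{11}$$

Otherwise, along a subsequence, there are such $U_k$ of norm one, with a weak limit $U$, for which the supremum tends to zero. By density, $b(U,\eta/F)=0$ for all $\eta\in C_c^\infty(0,\infty)$. This says $U'+U/2=0$, and orthogonality to $e^{-t/2}$ forces $U=0$.

Put $Y_k=A^{2\sigma-1}U_k$ and $\Phi_k=Y_k-Y_k(0)e^{-t/2}\in E_{k,0}$. Since $Y_k\to0$ weakly in $H^s_+$, the $\Phi_k$ are bounded, $Y_k(0)\to0$, and $F'Y_k\to0$ in $H_+^{-\sigma}$. Extend $U_k$ by zero and let $m=\sqrt F$. Then

$$b(U_k,\Phi_k)=(mU_k,A^{2\sigma}(mU_k))-(mU_k,[A^{2\sigma},m]U_k)+o(1).\tag{12}$$

The commutator is compact from $H^\sigma(\mathbb R)$ to $H^{-\sigma}(\mathbb R)$. Indeed, if $m$ is a constant plus a Schwartz function, its Fourier kernel, with the Sobolev weights included, is $O((1+|\xi|)^{-1}(1+|\xi-\xi'|)^{-1})$, which is square integrable. The general case follows by approximation in $H^s$. So the second term of (12) tends to zero.

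The first term stays bounded away from zero, because $1/m$ is a multiplier on $H^\sigma$ and

$$\operatorname{Re}(\tfrac12-i\xi)^{2\sigma}\ge\cos(\pi\sigma)\,|\tfrac12-i\xi|^{2\sigma},\qquad\cos(\pi\sigma)>0 .$$

This contradiction proves (11).

*3. Conclusion.* Choose $G_k\in E_k$ converging to $e^{-t/2}g$ in $H^\sigma_+$. Fix the additive constant in $P$ so that (11) applies to $U=e^{-t/2}P-G_k$. By (10), $\|U\|_\sigma\le C\|G_k-e^{-t/2}g\|_\sigma\to0$. In particular, $P-g\to0$ in $L^2(w)$. □

## 5. Discontinuous Densities and the Choice of the α's

For every $f$ with bounded logarithm, exact MaxEnt with equispaced exponents converges in entropy. To see this, insert uniformly bounded polynomial approximations of $\ln f$ in (9). The linear solution behaves differently.

### 5.1. The Limit for Equispaced Exponents

Fix $0<\delta\le2$. Let $P_n$, regarded as a function of $x$, correspond to $\Lambda=\{\delta,2\delta,\dots,n\delta\}$.

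**Theorem 3.** *Let $f$ have bounded variation and $\inf f>0$. Let $x_i$ be its interior jump points, put $J_i=\ln\big(f(x_i+)/f(x_i-)\big)$, and define*

$$\tilde g(x)=\ln f(x)+\sum_{x_i<x}\Big(2\sinh\frac{J_i}2-J_i\Big).$$

*At all continuity points $x,x'\in(0,1)$ of $f$,*

$$P_n(x)-P_n(x')\to\tilde g(x)-\tilde g(x').$$

*The left side is uniformly bounded when $x,x'$ stay in a compact subset of $(0,1)$. In particular, the ratios $f(x)/f(x')$ at continuity points are all recovered if and only if $f$ has no interior jump.*

Orthogonal polynomials for a piecewise analytic weight with one jump have been analysed by Riemann–Hilbert methods [16]. Here an energy identity and Lemma 1 take the place of such asymptotics.

**Proof.** *1. Reduction to an orthogonal expansion.* Use the variable $y=x^\delta$, keeping the names $f$ and $P_n$, and integrate over $(0,1)$. Let

$$\omega(y)=y^{1/\delta}(1-y),\qquad d\mu=\omega f\,dy .$$

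In the variable $x$, (3) says $\int x\varphi f\,dP_n=\int x\varphi\,df$. The functions $x\varphi$ are exactly the products $\omega r$ with $r$ a polynomial in $y$ of degree less than $n$. Thus $\int rP_n'\,d\mu=\int\omega r\,df$.

Let $S_n$ be the orthogonal projection in $L^2(\mu)$ onto these polynomials. For $0<y_1<y_2<1$ we obtain

$$P_n(y_2)-P_n(y_1)=\int\omega\,S_n\zeta\;df,\qquad \zeta=\frac{\mathbb 1_{(y_1,y_2)}}{\omega f}.\tag{13}$$

*2. Classical estimates.* Let $p_j$ be the orthonormal polynomials of $\mu$ and $K_n(y)=\sum_{j<n}p_j(y)^2$. Let $a_n\in(0,1]$ be the ratio of the leading coefficients of $p_{n-1}$ and $p_n$. We use three known facts.

(a) $K_n(y)\le Cn\,\omega(y)^{-1}(y(1-y))^{-1/2}$. This is the Christoffel function estimate for Jacobi weights [17, Section 6.3], and it transfers to $\mu\ge(\inf f)\,\omega\,dy$.

(b) $\max_{[0,1]}p_n^2/K_n\to0$. This holds for measures with support $[0,1]$ and convergent recurrence coefficients [18]. The coefficients converge when $\mu'>0$ almost everywhere [19].

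(c) For $G$ of bounded variation there is a polynomial $T$ of degree less than $n$ with $\|T\|_\infty\le\|G\|_\infty$ and $\int|G-T|\,dy\le Cn^{-1}\int|dG|$. It is obtained by convolution with the Jackson kernel in the angular variable.

Since $\delta\le2$, we have $\omega^{1/2}(y(1-y))^{-1/4}\le1$. So (a) and (b) give $\sup\omega|p_n|=o(\sqrt n)$, and then (c) gives

$$\int Gp_n\,d\mu=o(n^{-1/2})\quad\text{for every }G\text{ of bounded variation.}\tag{14}$$

Let $\chi_c=\mathbb 1_{(c,1)}$, $v=S_n\chi_c$ and $e=\chi_c-v$. By (c), there is $T$ with $|T|\le1$ and $\|\chi_c-T\|_{L^2(\mu)}\le Cn^{-1/2}$. Writing $v=T+S_n(\chi_c-T)$ and using (a), we get, uniformly in $c$,

$$\|e\|_{L^2(\mu)}\le Cn^{-1/2},\qquad |v(y)|\le C\,\omega(y)^{-1/2}(y(1-y))^{-1/4}.\tag{15}$$

In particular, $\omega|v|\le C$.

For fixed $y\ne c$ in $(0,1)$, let $G(z)=(\chi_c(z)-\chi_c(y))/(y-z)$, which has bounded variation. The Christoffel–Darboux formula and (14) give

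$$-e(y)=a_n\Big(p_n(y)\int Gp_{n-1}\,d\mu-p_{n-1}(y)\int Gp_n\,d\mu\Big)\to0.\tag{16}$$

*3. The value at the step.* Put $\Omega=y(1-y)\omega$ and $c_j=\int\chi_cp_j\,d\mu$. The polynomial $y(1-y)v'$ has degree at most $n$, and its coefficient along $p_n$ is $-(n-1)a_nc_{n-1}$. By (14),

$$\int e\,v'\,\Omega f\,dy=-(n-1)a_nc_{n-1}c_n\to0 .$$

Away from $c$ we have $v'=-e'$. Integration by parts on each side of $c$ therefore yields

$$\Omega(c)\Big[f(c-)v(c)^2-f(c+)(1-v(c))^2\Big]=\int_{y\ne c}e^2\Omega\,df+\int e^2\Omega'f\,dy+o(1).$$

By (15), $e^2\Omega$ is uniformly bounded, so the first integral tends to zero by (16) and dominated convergence. The second tends to zero because $|\Omega'|\le C\omega$.

Lemma 1, applied with $y=e^{-t}$ and integer exponents, gives $0\le v(c)\le1$. This selects one root of the limiting quadratic equation:

$$(S_n\chi_c)(c)\to\theta(c):=\frac{\sqrt{f(c+)}}{\sqrt{f(c+)}+\sqrt{f(c-)}}.\tag{17}$$

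*4. Passage to the limit.* We have $S_n\zeta=\int S_n\chi_c\,d\zeta(c)$. By (15), $\omega|S_n\zeta|\le C\int|d\zeta|$, which together with (13) proves the boundedness assertion. By (16) and (17), at every interior point $y$,

$$S_n\zeta(y)\to(1-\theta(y))\,\zeta(y-)+\theta(y)\,\zeta(y+).$$

This limit equals $1/\big(\omega(y)\sqrt{f(y-)f(y+)}\big)$ on $(y_1,y_2)$ and vanishes outside $[y_1,y_2]$. If $y_1,y_2$ are continuity points, dominated convergence in (13) gives

$$P_n(y_2)-P_n(y_1)\to\int_{(y_1,y_2)}\frac{df(y)}{\sqrt{f(y-)f(y+)}} .$$

By the chain rule, the non-atomic part of this measure equals that of $d\ln f$. Its atom at a jump is $\sqrt{f(y+)/f(y-)}-\sqrt{f(y-)/f(y+)}=2\sinh(J/2)$. □

The distortion at a small jump is only about $J^3/24$. However, distortions accumulate, and as a result continuity of $f$ does not protect the method.

**Corollary 2.** *Fix $0<\delta\le2$. There is a dense $G_\delta$ set of $g\in C[0,1]$ with the following property. For $f$ proportional to $e^g$ and for every $k\in C[0,1]$, some subsequence of $(P_n)$ converges to $k$ in $L^2_{loc}(0,1)$ after adding constants.*

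**Proof.** For a polynomial $k$ with rational coefficients and an integer $m\ge3$, let $O_{k,m}$ be the set of $g$ such that

$$\min_{C\in\mathbb R}\|P_n-k-C\|_{L^2(1/m,\,1-1/m)}<1/m\quad\text{for some }n\ge m.\tag{18}$$

This set is open, since $P_n$ depends continuously on finitely many moments. By Baire's theorem it suffices to show that it is dense.

Take a polynomial $g_0$ and a small $J>0$, and put $\vartheta=2\sinh(J/2)-J$. Approximate $k-g_0$ within $\vartheta$ by a staircase with finitely many steps $\pm\vartheta$ at distinct points. At each step, add to $g_0$ a jump $\pm J$ of the same sign, followed by a linear return to zero before the next step.

The resulting function $G$ satisfies $|G-g_0|\le J$. Its distorted version $\tilde G$ from Theorem 3 is within $J+\vartheta$ of $k$ plus a constant. For small $J$, Theorem 3 shows that $G$ satisfies (18). Fix the corresponding $n$ and replace the jumps by sufficiently steep ramps. The moments change arbitrarily little, so we obtain an element of $O_{k,m}$ within $J$ of $g_0$. □

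### 5.2. The Choice of $(\alpha_1,\dots,\alpha_n)$

One might hope that the outer loop repairs the distortion by finding better exponents. In general it cannot.

**Theorem 4.** *Let the density $f$ equal $a$ on $(0,x_0)$ and $b$ on $(x_0,1)$, with $a>b>0$ and $0<x_0<1$. Then*

$$\inf_\Lambda\mathcal E(\Lambda)>0\qquad\text{and}\qquad\inf_\Lambda D(f,f_\Lambda^{app})>0,$$

*where the infima run over all finite sets of positive exponents, of all sizes.*

This density belongs to $H^s(0,1)$ for every $s<1/2$, so the threshold in Theorem 2 cannot be lowered.

**Proof.** For $u=\ln(f^{app}_\Lambda/f)$ and $D=D(f,f^{app}_\Lambda)$, Pinsker's inequality gives

$$\int|u|\,w=D+2\int u_+w\le D+\|f^{app}_\Lambda-f\|_1\le D+\sqrt{2D}.$$

If either infimum vanished, there would therefore be sets $\Lambda_k$ and solutions $P_k$ of (3), with suitable additive constants, such that

$$\int|P_k-g|\,w\to0.\tag{19}$$

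Let $c=-\ln x_0$ and $J=\ln(a/b)$, so that $g=\ln b+J\chi_c$. The jump of $w$ at $c$ is $\Delta=(a-b)e^{-c}>0$. Let $\eta_k$ be the distance in $L^2(w)$ from $\mathbb 1_{(0,c)}$ to the space $V^\circ$ of $\Lambda_k$.

*1. An inequality valid for all exponents.* Set $\psi(t)=be^{-t}\min(t,c)$. Then $\psi+\psi'=w\mathbb 1_{(0,c)}$ and $|\psi'|\le Cw$. Since $\mathbb A$ is invertible, there is $\varphi\in V_0$ such that $e=\varphi-\psi/w$ is orthogonal to $V^\circ$. As $P_k'\in V^\circ$, Equations (3) and (19) give

$$\Delta\varphi(c)=\int(\mathcal L\varphi)w=\int\psi P_k'=-\int\psi'P_k\to J\psi(c).\tag{20}$$

Also $\varphi'\in V^\circ$, so $\int\psi\varphi'=\int w\varphi\varphi'$. Integrating both sides by parts,

$$\Delta\varphi(c)^2=\int w\varphi^2+2\int\psi'\varphi=\int\frac{(e^t\psi^2)'}F+\|e\|^2+2\langle e,\mathbb 1_{(0,c)}\rangle .$$

The first term on the right equals $e^c\psi(c)^2(1/b-1/a)$. The other two sum to at least $\|e\|^2-2\eta_k\|e\|\ge-\eta_k^2$. Multiplying by $\Delta$,

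$$(\Delta\varphi(c))^2\ge\big(2\psi(c)\sinh(J/2)\big)^2-\Delta\eta_k^2.\tag{21}$$

Since $2\sinh(J/2)>J$, (20) and (21) are contradictory once we show that $\eta_k\to0$ along a subsequence.

*2. Proof that $\eta_k\to0$ along a subsequence.* This is clear if $(\Lambda_k)$ has a complete subsequence. So assume $\sum_{\Lambda_k}(1+\alpha)^{-1}\le C_0$, and put

$$B_k(z)=\prod_{\alpha\in\Lambda_k}\frac{z-\alpha}{z+\alpha+1},\qquad \tilde B_k(z)=\prod_{\alpha\in\Lambda_k}\frac{z-\alpha}{z+\alpha+2}.$$

Then $|B_k|\le e^{C_0}|\tilde B_k|$ for $\operatorname{Re}z\ge0$.

Let $\rho_k$ have Laplace transform $\hat\rho_k(z)=z\tilde B_k(z)(z+2)^{-3}$. Inversion along $\operatorname{Re}z=-1$, where $|\tilde B_k|=1$, gives $|\rho_k(t)|\le Ce^{-t}$. Since $\hat\rho_k$ vanishes at $0$ and on $\Lambda_k$, we have $\int\rho_k(t)P_k(t+\tau)\,dt=0$ for $\tau\ge0$. By (19), for $0\le\tau\le c$,

$$J\int_0^{c-\tau}\rho_k\,dt=-\int\rho_k(t)g(t+\tau)\,dt\to0 .$$

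Thus $\rho_k\to0$ weakly on $(0,c)$, and $\limsup|\hat\rho_k(z)|\le Ce^{-c\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$.

Now let $z_k\in V^\circ$ be the best approximation to $\mathbb 1_{(0,c)}$, and put $r_k=w(\mathbb 1_{(0,c)}-z_k)$. Then $\int_0^cr_k=\eta_k^2$. The functions $e^{t/2}r_k$ are bounded in $L^2$, so along a subsequence they converge weakly to some $e^{t/2}r$.

The transforms $\hat r_k$ are bounded in the Hardy space of the half-plane $\operatorname{Re}z>-\frac12$ and vanish on $\Lambda_k$. Dividing by the Blaschke product $B_k$ gives $|\hat r_k|\le C|B_k|$ for $\operatorname{Re}z\ge0$. Combining these bounds,

$$|\hat r(z)|\le C|z|^2e^{-c\operatorname{Re}z}\qquad(\operatorname{Re}z\ge1).$$

By the Paley–Wiener theorem, $r$ vanishes on $(0,c)$. Hence $\eta_k^2\to0$ along the subsequence. □

**Example 1.** For the density of Theorem 4 and integer moments, Theorem 3 shows that the ratio $\varrho=a/b$ of the two levels is reconstructed in the limit as $\exp(\sqrt\varrho-1/\sqrt\varrho)$. A ratio of $2$ becomes about $2.03$, a ratio of $4$ about $4.48$, and a ratio of $100$ about $2\times10^4$. The distortion is therefore easy to miss in tests with mild jumps, and severe for large ones.

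## 6. Conclusions

The linear system of the single-loop method is always uniquely solvable. For densities on $[0,1]$ that are bounded and bounded away from zero, we have proved:

1. quasi-optimality for all exponent sets under the regularity assumption of Theorem 1, with a factor tending to one along complete sequences;
2. asymptotically the same residual entropy as exact MaxEnt along such sequences, when (8) also holds;
3. convergence of the log-density up to constants along all complete sequences when $f\in H^s$ with $s>1/2$, and a counterexample lying in every $H^s$ with $s<1/2$;
4. the distortion $J\mapsto2\sinh(J/2)$ for densities of bounded variation and equispaced exponents with step at most $2$;
5. failure for every choice of exponents when the density is a decreasing two-valued step.

The theorems do not cover unbounded support, or densities that vanish at an endpoint, such as the test example of [1]. They leave open the borderline case $s=1/2$, and the comparison in entropy for exponents that do not satisfy (8). No attempt has been made to optimize the constant in (5).
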